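# A Square-Root Law for Sparsification in Mobile Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous federated learning (AFL) over a mobile network, a device meets the server once every $\theta$ rounds on average, and can then upload about one in $\omega$ coordinates. Yan et al. observed that staleness and sparsification reinforce each other, and proposed to control the degree of top-$k$ sparsification. This paper determines how much a better sparsifier can improve their training process. With $N$ devices and gradients bounded by $G$, the two effects contribute an error of order $(H/R)^{2/3}$ after $R$ rounds, and the standard analysis gives $H=G\theta\omega$. We prove that the optimum over all local sparsifiers with bounded residuals is $H=\Theta(G\theta(1+\sqrt{\omega/N}))$. It is attained by a rule that ignores gradient magnitudes and has all devices follow one calendar. For sparsifiers that treat coordinates symmetrically, such as top-$k$ with norm-based degree control, the optimum is $\Theta(G\theta(1+\omega/\sqrt N))$. Both laws are tight up to absolute constants.

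## I. Introduction

Vehicles and other mobile devices can train a common model through a mobile edge server (MES). Their connections are brief and irregular. In AFL, each device therefore trains alone between contacts, and the MES applies each update on arrival.

Two errors result. Local models become stale between contacts. Also, a contact carries only part of an update, so the rest waits in the device's memory. Yan et al. [1] analyze this process with top-$k$ sparsification. Their bound multiplies the two errors, and it first falls and then rises with device speed. Their mobility-aware dynamic sparsification (MADS) algorithm chooses how many coordinates to send.

An upper bound cannot tell whether this multiplication is necessary. We show that part of it is. On heterogeneous data, the devices hold large residuals that nearly cancel. When one device uploads a coordinate, the global model is displaced until the others upload it too. The squared error is therefore governed by the product of two times: the period $\theta\omega$ between uploads of a coordinate, and the uncertainty in their timing. Random contacts force an uncertainty of order $\theta$. Selection by magnitude raises it to order $\theta\omega$.

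The contributions are as follows.

- We prove that every stable local sparsifier, as defined in Section III-D, has a rate constant of order at least
$$H_*=G\theta\left(1+\sqrt{\omega/N}\right).$$
A similar bound holds for compressors with arbitrary fixed codebooks.
- We prove that every such sparsifier that is symmetric in the coordinates has a rate constant of order at least
$$H_{\rm sym}=G\theta\left(1+\omega/\sqrt N\right).$$
- We give a shared-calendar rule that attains $H_*$, and a symmetric variant that attains $H_{\rm sym}$. Thus sparsification by a factor up to $N$ does not change the order of the optimal rate constant. For $\omega\ge N$, exact gradients and high accuracy, top-$k$ needs $\Omega(\sqrt\omega)$ times more rounds in the worst case than the shared calendar.

Section II discusses earlier work, and Section III defines the model. Section IV states the lower bounds, and Section V the matching algorithms. Section VI treats device speed, and Section VII concludes.

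## II. Related Work

### A. Asynchronous FL with Sparsification

Asynchronous aggregation is analyzed in [2], and mobile relaying in [3]. Error feedback is usually studied through a contraction inequality and a virtual iterate [4]. With local steps and bounded gaps between synchronizations, this yields a rate constant of order $G\theta\omega$ [5]. Ref. [6] finds an additional slowdown in its upper bound under partial participation. In synchronous training, independent random masks give compression terms that scale with $\omega/\sqrt N$ [7]. Ref. [8] varies the degree through a hard threshold. We use the virtual iterate of [4], [5].

### B. Shared Masks

The closest idea is due to Stich [9]. When synchronous workers apply the same linear compressor, the heterogeneous parts of their residuals cancel. Cyclic synchronization of parameter blocks appears in [10], [11], and delayed sparse averaging in [12]. Under random contacts, devices cannot apply a mask simultaneously. We determine how much of the cancellation can be retained.

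### C. Lower Bounds

Refs. [13], [14] take the worst case over a class of compressors. Our lower bounds apply to the best compressor for a given training process. The separate treatment of small and large learning rates follows lower bounds for local SGD, such as [15]. The tradeoff between message size and second moment is related to the uncertainty principle of [16].

## III. System Model

### A. System Overview

One MES and $N$ devices minimize $F(w)=\frac1N\sum_nF_n(w)$ over $w\in\mathbb R^s$. Training lasts $R$ rounds of duration $\delta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### B. Mobility Model

We use the exponential contact model of [1] in discrete time, crediting each contact to one round. Device $n$ is in contact in round $r$, written $\zeta_n^{(r)}=1$, with probability $1/\theta$, where $\theta\ge2$. The contact time $\tau_n^{(r)}$ is exponential with mean $c$. All these variables are independent.

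Let $A$ be the transmission rate at full power, and let $u$ be the number of bits per value. The device can upload at most
$$K_n^{(r)}=\zeta_n^{(r)}\left\lfloor\frac{A\tau_n^{(r)}}{u+\log_2s}\right\rfloor$$
coordinates. Put $k=Ac/(u+\log_2s)$ and $\omega=s/k$, and assume $1\le k\le s$. Then
$$\Pr(K_n^{(r)}\ge j)=e^{-j/k}/\theta\quad(j\ge1),\qquad \mathbb EK_n^{(r)}\le k/\theta.$$

### C. The AFL Training Process

All models and residuals start at zero. In round $r$, device $n$ computes a stochastic gradient $g_n^{(r)}$ at its local model $w_n^{(r-1)}$. It uploads a vector $U_n^{(r)}$ with at most $K_n^{(r)}$ nonzero entries. The updates are
$$x_n^{(r)}=y_n^{(r-1)}+g_n^{(r)},\qquad y_n^{(r)}=x_n^{(r)}-U_n^{(r)},\qquad w^{(r)}=w^{(r-1)}-\frac\eta N\sum_nU_n^{(r)}.$$
A device in contact sets $w_n^{(r)}=w^{(r)}$. Any other device sets $w_n^{(r)}=w_n^{(r-1)}-\eta g_n^{(r)}$.

With top-$k$ uploads, this is Algorithm 1 of [1]. The scaled residual $\eta y_n$ is the sum of its local memory and cumulative gradient. As in [1], the error is
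$$\mathcal E_R=\frac1{NR}\sum_n\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w_n^{(r)})\|^2 .$$

### D. Sparsification Model

A rule is **local** if a device computes its uploads from its own gradients and contacts so far, the round index, private randomness, and a seed shared by all devices. It may depend on the system parameters and differ between devices. The uploaded values need not equal entries of $x_n^{(r)}$.

A rule is **$B$-stable** if the following holds for every $0\le\gamma\le G$. Whenever a device's gradients have norm at most $\gamma$, its residual satisfies $\mathbb E\|y_n^{(r)}\|^4\le(B\gamma)^4$ for all $r$.

The usual contraction property implies stability. Suppose that $\|y\|\le\|x\|$ always, and that $\mathbb E\|y\|^2\le(1-\alpha)\|x\|^2$ given $x$ and the past. Then $\mathbb E\|y\|^4\le(1-\alpha)\mathbb E\|x\|^4$, and Minkowski's inequality gives $B=4/\alpha$. For top-$k$ at full capacity, we may take $\alpha=1/(e\theta\omega)$.

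A rule is **symmetric** if, for each seed, permuting the coordinates of a device's gradients permutes its uploads in the same way, in distribution. We need this only for almost every constant gradient sequence, so tie-breaking is irrelevant. Top-$k$ and independent random-$k$ are local and symmetric. So is MADS, whose degree depends on the gradients only through norms of the residuals.

## IV. Convergence Analysis

We use the assumptions of [1], imposed at every point.

*Assumption 1:* Each $\nabla F_n$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

*Assumption 2:* Stochastic gradients are unbiased, with second moment at most $G^2$ and variance at most $\sigma^2\le G^2$. Samples are independent of each other, of the contacts, and of the rule's randomness.

The lower bounds depend on how precisely a rule can time its uploads. Consider a device whose gradient is a constant vector of norm at most $G$, drawn uniformly from an axis-parallel cube centered at a multiple of $\mathbf 1$. A rule has **jitter $m$** if, for every such cube and every seed, each coordinate stays unsent in any given $m$ consecutive rounds with probability at least $1/2$.

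**Lemma 1.** *Let $N\ge4$, and consider a $B$-stable local rule with jitter $m\ge\lfloor\theta/2\rfloor$. For every $\eta>0$ and $R\ge40(B+m+\theta)$, there is a convex instance with exact gradients, for which $0$ minimizes $F$ and*
$$\mathcal E_R\gtrsim\min\{\eta L,\varrho\}^2\,G^2\left(\theta^2+\frac{m\theta\omega}N\right).\tag{1}$$
*Here $1/\varrho$ is bounded by a polynomial in $B,m,N,\theta,\omega$.*

*Proof:* See Appendix A. □

Every local rule has jitter of order $\theta$, and every symmetric one has jitter of order $\theta\omega$. This leads to the next two theorems. In both, $R_0$ is bounded by a polynomial in $B,N,\theta,\omega$, $L\Delta/G^2$ and $G^2/(L\Delta)$.

**Theorem 1.** *Let $N\ge4$ and $R\ge R_0$. For every $B$-stable local rule and every $\eta>0$, there is an instance satisfying Assumptions 1 and 2 with $\sigma=0$ and*
$$\mathcal E_R\gtrsim(L\Delta H_*/R)^{2/3}.$$

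**Theorem 2.** *If the rule is also symmetric, the same conclusion holds with $H_{\rm sym}$ in place of $H_*$.*

*Proof:* See Appendix B. □

**Remark 1.** Theorem 2 applies to top-$k$ at full power, which is the optimal benchmark of [1]. It also applies to MADS in every configuration in which MADS is stable.

**Remark 2.** Take $\eta=1/(2L\sqrt R)$, exact gradients, and a start at a minimizer. Then [1, Theorem 2] gives $O(G^2\theta^2/R)$ for all $k\ge1$, whatever the value of $s$. For top-$k$ and large $R$, Lemma 1 gives $\Omega(G^2\theta^2\omega^2/(NR))$. In the present model, that theorem therefore needs a factor depending on $\omega$. The discrepancy comes from [1, Lemma 3], which bounds the relative sparsification error at a contact by $1-e^{-1/k}$. For a vector with equal entries, this error is at least $1-1/\omega$.

Quantization or sketching with a fixed decoder can improve on $H_*$ by at most a factor of order $\sqrt{u+\log_2s}$.

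**Proposition 1.** *Replace the sparsity constraint as follows. At a contact of length $\tau$, the upload is chosen from at most $2^{A\tau}$ vectors, fixed by the device index, the round, $\tau$ and the seed. Then Theorem 1 holds with $\omega$ replaced by $s/(Ac)$.*

*Proof:* See Appendix C. □

## V. Shared-Calendar Sparsification Algorithm

### A. Algorithm Design

By Lemma 1, an optimal rule must time its uploads to within about one inter-contact time. Cycling through the coordinates at full capacity does not achieve this, because the devices' positions drift apart. We instead release coordinates at a constant fraction of the mean throughput. A device that falls behind can catch up, and no device may run ahead.

Partition the coordinates into $Q=\lceil s/\lceil k\rceil\rceil$ blocks of size at most $\lceil k\rceil$. A *slot* has $T=\lceil30\theta\rceil$ rounds. An *epoch* has $2Q$ slots, or $P=2QT\asymp\theta\omega$ rounds. Block $j$ is *released* in the first round of slot $j$ of each epoch.

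> **Algorithm 1: Shared calendar, on device $n$**
>
> 1. At the start of each epoch, set $j=1$.
> 2. In round $r$, check that $j\le Q$, that block $j$ has been released in this epoch, and that $K_n^{(r)}\ge\lceil k\rceil$.
> 3. If so, upload the entries of $x_n^{(r)}$ in block $j$ and increase $j$ by one. Otherwise upload nothing.

In the *private calendar*, each device also relabels its coordinates by an independent uniform permutation at the start of each epoch. This variant is symmetric.

### B. Performance Analysis

Let $\bar y^{(r)}=\frac1N\sum_ny_n^{(r)}$, and define the virtual model $z^{(r)}=w^{(r)}-\eta\bar y^{(r)}$. Put
$$\Gamma_r=\mathbb E\|\nabla F(z^{(r)})\|^2,\qquad D_r=\frac1N\sum_n\mathbb E\|w_n^{(r)}-z^{(r)}\|^2,$$
$$Y_r=\mathbb E\|\bar y^{(r)}\|^2,\qquad S_r=\frac1N\sum_n\mathbb E\|U_n^{(r)}\|^2,$$
with $S_0=0$. Let $\Gamma,D,Y,S$ be their averages over $0\le r<R$. The next lemma keeps the average residual inside the norm, so that cancellation between devices can be used.

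**Lemma 2.** *For any local rule and $\eta\le1/L$, we have $\mathcal E_R\le2(\Gamma+L^2D)$ and*
$$\Gamma\le\frac{2\Delta}{\eta R}+\frac{\eta L\sigma^2}N+L^2D,\qquad D\lesssim\eta^2\left(Y+\frac{\theta S}{N^2}+G^2\theta^2\right).\tag{2}$$

*Proof:* See Appendix D. □

Let $j+d_j$ be the slot in which a device would send block $j$ if the epoch were continued indefinitely. An epoch is *complete* for a device if it sends all $Q$ blocks.

**Lemma 3.** *For both calendars, $\Pr(d_j\ge d)\le e^{-d}$ for all integers $d\ge1$. An epoch is incomplete with probability at most $e^{-Q}$. Moreover,*
$$\mathbb E\|y_n^{(r)}\|^2\lesssim P^2G^2,\qquad S\lesssim PG^2,$$
*and both rules are $B$-stable with $B\lesssim P$.*

*Proof:* See Appendix E. □

**Theorem 3.** *Let $H=H_*$ for the shared calendar and $H=H_{\rm sym}$ for the private calendar. For $R\ge P$ and a suitable constant learning rate,*
$$\mathcal E_R\lesssim\sqrt{\frac{L\Delta\sigma^2}{NR}}+\left(\frac{L\Delta H}R\right)^{2/3}+\frac{L\Delta\,\theta\omega}R.\tag{3}$$

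*Proof:* See Appendix F. □

The last term is of lower order in $R$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Let $N\ge4$ and $\sigma=0$, and let $B$ be at least a sufficiently large constant times $\theta\omega$. For all large $R$, the smallest worst-case error over learning rates and $B$-stable local rules is $\asymp(L\Delta H_*/R)^{2/3}$. Over the symmetric ones, it is $\asymp(L\Delta H_{\rm sym}/R)^{2/3}$.*

**Remark 3.** With exact gradients, reaching a small error $\epsilon^2$ takes $\Theta(L\Delta H/\epsilon^3)$ rounds. With noise, the first term of (3) overtakes the second at $R\asymp L\Delta N^3H^4/\sigma^6$. A factor $\sqrt\omega$ in $H$ moves this point by a factor $\omega^2$.

## VI. Impact of Mobility

Following [1], let the mean contact and inter-contact times be $C/v$ and $\Lambda/v$ at speed $v$. Let $v_0=AC/(s(u+\log_2s))$ be the speed at which an average contact carries one full model. Then $\omega=v/v_0$ and $\theta=\Lambda/(\delta v)$, so $\Pi=\theta\omega$ does not depend on speed. In the range $\theta\ge2$ and $1\le k\le s$,
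$$H_*=G\Pi\left(\frac{v_0}v+\sqrt{\frac{v_0}{Nv}}\right),\qquad H_{\rm sym}=G\Pi\left(\frac{v_0}v+\frac1{\sqrt N}\right).$$
The number of rounds in Corollary 1 therefore scales with speed as follows.

| Speed | Best symmetric rule | Best local rule |
|---|---|---|
| $v_0\le v\le\sqrt N\,v_0$ | $1/v$ | $1/v$ |
| $\sqrt N\,v_0\le v\le Nv_0$ | constant | $1/v$ |
| $v\ge Nv_0$ | constant | $1/\sqrt v$ |

Neither optimum deteriorates with speed in this range. Symmetric rules stop benefiting at $\sqrt N\,v_0$. The shared calendar keeps improving, because more frequent contacts align the uploads more closely.

## VII. Conclusions

In the training process of [1], the optimal rate constant multiplies staleness by $1+\sqrt{\omega/N}$. A shared calendar attains this factor, whereas symmetric selection incurs at least $1+\omega/\sqrt N$.

The lower bounds concern stable local rules, a constant learning rate, and immediate additive aggregation. They do not cover rules that inspect the downloaded model, or methods that change the server update, such as EF21 [17]. The results are worst-case statements with unoptimized constants, and no experiments are reported.

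## Appendix A: Proof of Lemma 1

**The instance.** Put $B'=m+2B$ and
$$J^2=\frac{m\theta\omega G^2}{448N},\qquad \gamma=\min\Big\{\frac G4,\frac J{12B'}\Big\},\qquad M=\max\Big\{\frac{2B'^2G^2}J,\,mG\Big\}.$$
Let $\varrho=2\gamma/M$ and $\ell=\min\{L,\varrho/\eta\}$. Let $f$ be the Huber function whose gradient at $w$ is the projection of $\ell w$ onto the ball of radius $\gamma$. It is convex and $L$-smooth, and is minimized at $0$.

Of any two points $w,w'$, one has norm at least $\|w-w'\|/2$. Since $\gamma\ge\eta\ell M/2$,
$$\|\nabla f(w)\|^2+\|\nabla f(w')\|^2\ge\frac{\eta^2\ell^2}4\min\Big\{\frac{\|w-w'\|}\eta,M\Big\}^2.\tag{4}$$

Let $N'=\lfloor N/4\rfloor\ge N/7$ and $a=\mathbf 1/\sqrt s$. There are three kinds of devices.

- The $2N'$ *linear* devices have $F_n(w)=\langle b_n,w\rangle$, where $b_n=\varsigma_nGa/2+\xi_n$. Half of the signs $\varsigma_n$ are $+1$ and half are $-1$. The $\xi_n$ are independent and uniform on $[-\gamma/\sqrt s,\gamma/\sqrt s]^s$.
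- The $N'$ *curved* devices have $F_n(w)=f(w)-\langle\frac1{N'}\sum_{n'}\xi_{n'},w\rangle$, with the sum over linear devices.
- The remaining devices, at least $N/4$ of them, are *observers* with $F_n=0$.

Thus $F=(N'/N)f$. We have $G/4\le\langle b_n,\varsigma_na\rangle\le\|b_n\|\le G$, and curved devices have gradients of norm at most $3\gamma\le G$. Both assumptions hold. By stability, observers upload nothing. Expectations below include the $\xi_n$, so it suffices to prove (1) on average.

**The variance of the uploads.** Let $R'=\lfloor R/2\rfloor$, and write $\operatorname{avg}$ for the average over $1\le r\le R'$. Define
$$W_{n,r}=\sum_{t=r+1}^{r+m}U_n^{(t)}=\sum_{t=r+1}^{r+m}g_n^{(t)}+y_n^{(r)}-y_n^{(r+m)}.\tag{5}$$
Consider a linear device. Summing (5) over $r$ leaves at most $2m$ residual terms. Stability and $R'\ge16B$ give
$$\operatorname{avg}\mathbb E\langle W_{n,r},\varsigma_na\rangle\ge\frac{mG}4-\frac{2mBG}{R'}\ge\frac{mG}8.$$
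The expected number of nonzero entries of $W_{n,r}$ is at most $mk/\theta$. By Cauchy–Schwarz,
$$\mathbb E|\langle W_{n,r},a\rangle|\le\sqrt{\frac m{\theta\omega}}\,\big(\mathbb E\|W_{n,r}\|^2\big)^{1/2}.\tag{6}$$
Hence $\operatorname{avg}\mathbb E\|W_{n,r}\|^2\ge m\theta\omega G^2/64$.

The gradients of linear devices do not depend on the model. By locality, their vectors $W_{n,r}$ are therefore independent given the seed. Each entry vanishes with conditional probability at least $1/2$.

A random variable $Z$ with $\Pr(Z\ne0)\le1/2$ satisfies $(\mathbb EZ)^2\le\mathbb EZ^2/2$, and hence $\operatorname{Var}Z\ge\mathbb EZ^2/2$. For $V_r=\frac1N\sum_{n\text{ linear}}W_{n,r}$, adding conditional variances gives
$$\operatorname{avg}\mathbb E\|V_r\|^2\ge\frac1{2N^2}\sum_{n\text{ linear}}\operatorname{avg}\mathbb E\|W_{n,r}\|^2\ge J^2.\tag{7}$$

**The global model.** Define $V'_r$ in the same way from the curved devices. Then $w^{(r+m)}-w^{(r)}=-\eta(V_r+V'_r)$. By (5), stability and Minkowski's inequality,
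$$\mathbb E\|V_r\|^4\le(B'G)^4,\qquad \mathbb E\|V'_r\|^2\le(3\gamma B')^2\le J^2/16.$$
Also,
$$\min\{\|V_r+V'_r\|,M\}^2\ge\tfrac12\min\{\|V_r\|,M\}^2-\|V'_r\|^2\ge\frac{\|V_r\|^2}2-\frac{\|V_r\|^4}{2M^2}-\|V'_r\|^2.$$
By (7), the averaged expectation of the right side is at least $J^2(\frac12-\frac18-\frac1{16})\ge J^2/4$. Since $r+m\le3R/4$, inequality (4) yields
$$\frac1R\sum_{1\le t\le3R/4}\mathbb E\|\nabla F(w^{(t)})\|^2\gtrsim\eta^2\ell^2J^2.\tag{8}$$

**The local models.** An observer holds the global model from its latest contact, and its contacts are independent of the global sequence. For $1\le t\le3R/4$, the expected number of rounds $r<R$ in which its latest contact is $t$ equals $1-(1-1/\theta)^{R-t}\ge1/2$. By (8), the observers contribute $\gtrsim\eta^2\ell^2J^2$ to $\mathcal E_R$.

Finally, put $m_0=\lfloor\theta/2\rfloor\ge\theta/4$. With probability at least $1/2$, a linear device has no contact in rounds $r+1,\dots,r+m_0$. Its local model then moves by $-\eta m_0b_n$, and $\theta G/16\le m_0\|b_n\|\le M$. Summing (4) over $1\le r\le R'$ shows that the linear devices contribute $\gtrsim\eta^2\ell^2G^2\theta^2$.

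Adding the two contributions proves (1). □

## Appendix B: Proof of Theorems 1 and 2

Every local rule has jitter $\lfloor\theta/2\rfloor$, because that many rounds contain no contact with probability at least $1/2$.

For a symmetric rule, the constant gradient in the definition of jitter has exchangeable coordinates. Given the seed, all coordinates are therefore equally likely to be sent in a window of $m$ rounds. This probability is at most $mk/(\theta s)$. So the rule has jitter $\lfloor\theta\omega/2\rfloor$.

Let $H$ be $H_*$ or $H_{\rm sym}$, respectively. Lemma 1 gives an instance with $\mathcal E_R\gtrsim\min\{\eta L,\varrho\}^2H^2$. Put
$$\eta_0=\Big(\frac{\Delta}{L^2H^2R}\Big)^{1/3},\qquad \epsilon^2=\frac\Delta{4\eta_0R}=\frac14\Big(\frac{L\Delta H}R\Big)^{2/3}.$$
Choose $R_0$ so that, for $R\ge R_0$, Lemma 1 applies and
$$\eta_0L\le\varrho,\qquad \epsilon^2\le\min\{G^2,L\Delta\},\qquad R^3\ge2B^4.$$
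If $\eta\ge\eta_0$, the instance of Lemma 1 has $\mathcal E_R\gtrsim\eta_0^2L^2H^2=4\epsilon^2$.

If $\eta<\eta_0$, let every $F_n$ be the same function $\phi$ of the first coordinate, where
$$\phi'(t)=\min\{\epsilon,\max\{0,\ \epsilon+L(t+2\eta\epsilon R)\}\}.$$
The initial gap is $2\eta\epsilon^2R+\epsilon^2/(2L)\le\Delta$. All gradients have norm at most $\epsilon$, so every local model has norm at most $\eta\epsilon R+\eta\max_{t<R}\|\bar y^{(t)}\|$.

By stability, Markov's inequality and a union bound, this maximum exceeds $\epsilon R$ with probability at most $B^4/R^3\le1/2$. Otherwise $\|\nabla F\|=\epsilon$ at every local model. Hence $\mathcal E_R\ge\epsilon^2/2$. □

## Appendix C: Proof of Proposition 1

Repeat Appendix A with $m=\lfloor\theta/2\rfloor$, drawing $a$ uniformly from $\{\pm1/\sqrt s\}^s$. In deriving (7), condition on $a$ as well as the seed. Sparsity was used only in (6), so it remains to replace that inequality.

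Condition on the seed and the device's contacts. Let $\beta$ be $A$ times its total contact time in the window. Then $W_{n,r}$ lies in a fixed set of at most $2^\beta$ vectors.

For each unit vector $q$, the variable $\sqrt s\langle q,a\rangle$ is sub-Gaussian with variance proxy $1$. Hence $\mathbb E\exp(s\langle q,a\rangle^2/4)\le\sqrt2$. Maximizing over the possible directions of $W_{n,r}$ and using Jensen's inequality gives
$$\mathbb E\max_q\langle q,a\rangle^2\le\frac4s\ln(2^\beta\sqrt2).$$

Now $\mathbb E\beta=mAc/\theta\ge1/4$, so the unconditional expectation is at most $9mAc/(\theta s)$. Cauchy–Schwarz gives (6) with $s/(9Ac)$ in place of $\omega$. The rest of the proof of Theorem 1 applies with this substitution. □

## Appendix D: Proof of Lemma 2

The bound on $\mathcal E_R$ follows from smoothness.

The virtual model satisfies $z^{(r+1)}=z^{(r)}-\frac\eta N\sum_ng_n^{(r+1)}$. Let $h=\frac1N\sum_n\nabla F_n(w_n^{(r)})$. For $\eta L\le1$,
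$$\begin{aligned}\mathbb EF(z^{(r+1)})-\mathbb EF(z^{(r)})&\le-\eta\,\mathbb E\langle\nabla F(z^{(r)}),h\rangle+\frac{L\eta^2}2\Big(\mathbb E\|h\|^2+\frac{\sigma^2}N\Big)\\&\le-\frac\eta2\Gamma_r+\frac{\eta L^2}2D_r+\frac{L\eta^2\sigma^2}{2N}.\end{aligned}$$
Summing gives the first inequality in (2).

Write $p=1/\theta$. At a contact, $w_n^{(r)}-z^{(r)}=\eta\bar y^{(r)}$. The vector $\tilde y=\bar y^{(r)}+U_n^{(r)}/N$ is independent of $\zeta_n^{(r)}$, and equals $\bar y^{(r)}$ when $\zeta_n^{(r)}=0$. Thus $\mathbb E\|\tilde y\|^2\le Y_r/(1-p)\le2Y_r$, and
$$\mathbb E\big[\zeta_n^{(r)}\|\bar y^{(r)}\|^2\big]\le4pY_r+\frac2{N^2}\mathbb E\|U_n^{(r)}\|^2.$$

Without a contact, $w_n-z$ changes by $-\eta(g_n^{(r)}-\frac1N\sum_{n'}g_{n'}^{(r)})$. This vector is independent of $\zeta_n^{(r)}$ and has second moment at most $4\eta^2G^2$. Young's inequality with parameter $p/2$ gives
$$D_r\le\Big(1-\frac p2\Big)D_{r-1}+\eta^2\Big(\frac{8G^2}p+4pY_r+\frac{2S_r}{N^2}\Big).$$
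Summing over $1\le r<R$, with $D_0=0$, gives the second inequality in (2). □

## Appendix E: Proof of Lemma 3

Call a round *good* if $K_n^{(r)}\ge\lceil k\rceil$. This has probability at least $e^{-2}/\theta$. The number $Z$ of good rounds in $l$ slots therefore satisfies
$$\mathbb Ee^{-Z}\le\exp\big(-30e^{-2}(1-e^{-1})l\big)\le e^{-2l}.$$

Suppose $d_j\ge d$. Let $j'\le j$ be the largest index such that blocks $1,\dots,j'-1$ are all sent before slot $j'$ begins. By maximality, a released block is waiting throughout slots $j',\dots,j+d-1$.

Each good round in these slots sends one of the blocks $j',\dots,j-1$. With $l=j-j'$, there are thus at most $l$ good rounds in these $l+d$ slots. A union bound gives
$$\Pr(d_j\ge d)\le\sum_{l\ge0}e^{l-2(l+d)}\le e^{-d}.$$
An incomplete epoch has $d_Q>Q$, which proves the second claim.

Let $Z_t$ be the total length of the epochs from the last complete one before the epoch of round $t$ through the first complete one after it. If there is no earlier complete epoch, start from round 1. Epochs are independent, so $\mathbb EZ_t^4\lesssim P^4$.

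Every interval between consecutive uploads of a coordinate that contains $t$ has length at most $Z_t$. The triangle inequality and Cauchy–Schwarz therefore give
$$\|y_n^{(r)}\|\le\sum_{\max\{0,r-Z_r\}<t\le r}\|g_n^{(t)}\|,\qquad \sum_{r<R}\|U_n^{(r)}\|^2\le\sum_{t<R}Z_t\|g_n^{(t)}\|^2.$$
The first inequality proves stability. Conditional on all contacts and permutations, $Z_t$ is fixed and $\mathbb E\|g_n^{(t)}\|^2\le G^2$. The two moment bounds follow. □

## Appendix F: Proof of Theorem 3

We first show that, for $\eta LP\le1$,
$$Y\lesssim H^2+P^2(\Gamma+L^2D).\tag{9}$$

For $1\le r<R$, let $r_0=P\max\{\lceil r/P\rceil-2,0\}$. The interval $(r_0,r]$ has at most $2P$ rounds and contains the previous epoch, if there is one. Put $h_n=\nabla F_n(z^{(r_0)})$, and for $r_0<t\le r$ write
$$g_n^{(t)}=\big[g_n^{(t)}-\nabla F_n(w_n^{(t-1)})\big]+\big[\nabla F_n(w_n^{(t-1)})-h_n\big]+h_n.\tag{10}$$
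Each entry of $y_n^{(r)}$ is the sum of the gradient entries since its last upload. So $\bar y^{(r)}$ splits into four parts: one from rounds up to $r_0$, and one for each term of (10).

**Old gradients.** For each device, this part is a restriction of $y_n^{(r_0)}$. It vanishes unless $r_0>0$ and the previous epoch was incomplete. That event is independent of $y_n^{(r_0)}$. By Lemma 3 and convexity, the second moment of this part is
$$\lesssim e^{-Q}P^2G^2\lesssim\theta^2G^2.$$

**Sampling noise.** Conditional on all contacts and permutations, the upload times are fixed. The restricted noise vectors are then orthogonal across devices and rounds. The second moment is at most $2P\sigma^2/N\lesssim H_*^2$.

**Model movement.** Put $\Sigma_r=\sum_{t=r_0}^r(\Gamma_t+L^2D_t)$. For $r_0\le t\le r$, the recursion for $z$ gives
$$\mathbb E\|z^{(t)}-z^{(r_0)}\|^2\lesssim\eta^2P(\Sigma_r+\sigma^2/N).\tag{11}$$
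By smoothness, Cauchy–Schwarz and $\eta LP\le1$, the second moment of this part is at most
$$4PL^2\sum_{t=r_0}^{r-1}\big(D_t+\mathbb E\|z^{(t)}-z^{(r_0)}\|^2\big)\lesssim P\Sigma_r+P\sigma^2/N.$$

**Frozen gradients.** Let $A_{n,i}^{(r)}\in[0,2P]$ count the rounds of $(r_0,r]$ whose gradients are still in entry $i$ of $y_n^{(r)}$. Entry $i$ of the last part is $\frac1N\sum_nA_{n,i}^{(r)}h_{n,i}$.

The rule restarts after round $r_0$. Hence these counts are independent and identically distributed across devices, and are independent of $z^{(r_0)}$. Since $\frac1N\sum_nh_n=\nabla F(z^{(r_0)})$, the second moment is at most
$$4P^2\Gamma_{r_0}+\frac1{N^2}\sum_{n,i}\operatorname{Var}(A_{n,i}^{(r)})\,\mathbb Eh_{n,i}^2.\tag{12}$$
By (11), the first term is $\lesssim P^2\Gamma_r+P\Sigma_r+P\sigma^2/N$. Since $\|h_n\|\le G$, the second is at most $4P^2G^2/N\lesssim H_{\rm sym}^2$. This suffices for the private calendar.

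For the shared calendar, fix a device and a coordinate. Before the first release of its block, the count is deterministic. Now consider a release in round $t_0$ with delay $d$, and the $P$ rounds $t_0\le r<t_0+P$. Compare $A_{n,i}^{(r)}$ with the deterministic value $r-t_0$.

- Once the block has been sent, the two differ by at most $(d+1)T$.
- They always differ by at most $2P$.
- The block is unsent in at most $2(d+1)T$ of these rounds. This also holds if the epoch ends first, since then $d>Q$ and $P\le2dT$.

It follows that
$$\sum_{r=t_0}^{t_0+P-1}\big(A_{n,i}^{(r)}-(r-t_0)\big)^2\le2P\big[P(d+1)T+4P(d+1)T\big]=10P^2T(d+1).$$
Lemma 3 gives $\mathbb E(d+1)\le2$, and an epoch meets at most two such intervals. Thus the sum of $\operatorname{Var}(A_{n,i}^{(r)})$ over an epoch is at most $40P^2T$.

The vectors $h_n$ are the same throughout an epoch, and there are at most $2R/P$ epochs. The second term of (12) therefore has time average
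$$\lesssim PTG^2/N\lesssim H_*^2.$$

The time average of $\Sigma_r$ is at most $(2P+1)(\Gamma+L^2D)$. Adding the four parts proves (9).

**Completing the proof.** Lemma 3 gives $\theta S/N^2\lesssim H_*^2$. By (2) and (9), for an absolute constant $C_1\ge1$,
$$L^2D\le C_1\eta^2L^2\big[H^2+P^2(\Gamma+L^2D)\big].$$
Let $X=\Gamma+L^2D$ and $\eta\le\eta_1:=1/(2\sqrt{C_1}LP)$. The first inequality of (2) now gives
$$X\le\frac{2\Delta}{\eta R}+\frac{\eta L\sigma^2}N+2C_1\eta^2L^2H^2+\frac X2.$$
Since $\mathcal E_R\le2X$, the choice
$$\eta=\min\left\{\eta_1,\ \sqrt{\frac{N\Delta}{L\sigma^2R}},\ \Big(\frac{\Delta}{L^2H^2R}\Big)^{1/3}\right\}$$
proves (3). The middle entry is omitted when $\sigma=0$. □
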